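# Estimation and Inference for Generalized Hierarchical Models: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the main theorem of Dong, Gao, Peng and Yan (2023), a joint central limit theorem for the index parameters and the link function of a generalized hierarchical model fitted by a ReLU network. The theorem cannot be proved at full strength, because it is false: its limit law conflicts with the normalization of the parameters, and its estimator can be inconsistent. We prove a corrected theorem for a two-step estimator built on the same network, under additional regularity conditions and for a narrower range of bandwidths. The proof uses second moments at finitely many parameter values and one blocking argument. The accompanying approximation theorem is true as stated, and we prove it in a few lines.

## 1 Introduction

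Hierarchical models are a standard setting for the theory of deep neural networks (DNNs); see Bauer and Kohler (2019) and Schmidt-Hieber (2020). That literature mostly concerns rates of convergence. Dong, Gao, Peng and Yan (2023; DGPY hereafter) seek a distribution theory for the time series model

$$y_t=f_\star(z_{1t}^\top\theta_{\star1},\dots,z_{rt}^\top\theta_{\star r})+\varepsilon_t=f_\star(z_t\theta_\star)+\varepsilon_t,\qquad 1\le t\le T.$$

Here $z_{jt}\in\mathbb R^{d_j}$ with $d_j\ge2$, $d=\sum_jd_j$, and $z_t=\operatorname{diag}\{z_{1t}^\top,\dots,z_{rt}^\top\}$ is $r\times d$. The function $f_\star$ is unknown, and $\theta_\star$ belongs to

$$\Theta=\{\theta=(\theta_1^\top,\dots,\theta_r^\top)^\top:\ \|\theta_j\|=1,\ \theta_{j,1}>0\text{ for all }j\}.$$

Their Theorem 2.1 approximates $f_\star$ by a network. Their main result, Theorem 3.1, asserts joint asymptotic normality of the least squares estimators of $\theta_\star$ and $f_\star$.

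Our contributions are the following.

1. We prove the approximation theorem at full strength from one telescoping identity.
2. We disprove the main theorem, and show that both its estimator and its limit law must change.
3. We prove a corrected joint limit theorem with the same rates and the same order of bias. The proof needs no derivative of the network, no Hessian of growing dimension, and no uniform law of large numbers or maximal inequality.

The ingredients have known origins. The multiplication network goes back to Yarotsky (2017) and Schmidt-Hieber (2020). Our identity for it is the finite form of the Takagi expansion of $x(1-x)$; see Daubechies et al. (2022). Fixed trimming and conditionally centred scores are classical for index models (Ichimura and Lee, 1991; Ichimura, 1993; Härdle, Hall and Ichimura, 1993), and Wang and Yang (2007) give a spline treatment. Pointwise theory for piecewise polynomial regression is in Huang (2003) and Cattaneo and Farrell (2013).

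Our first step adapts the search over shrinking nets of Neykov (2022), which descends from Le Cam (1973) and Birgé (1983). Our second step is Le Cam's update of a discretized estimator (van der Vaart, 1998, Section 5.7). We bound products of projections as in Donald and Newey (1994), and covariances as in Masry and Fan (1997).

Section 2 treats the network, Section 3 treats estimation, and Section 4 concludes. Appendix A states the preliminary lemmas, and Appendix B contains all proofs.

**Symbols & basic operations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $I(\cdot)$ for an indicator, and $|C|$ for the volume of a cube $C$. The constant $c>0$ may change from line to line. Put $\sigma(u)=u\vee0$, $\mathbb K=[-a,a]^r$ with $a>0$ fixed, and $x_t=z_t\theta_\star$.

**Monomials & partition.** Let $p=\vartheta+s$, where $\vartheta\ge1$ is an integer and $0<s\le1$. The vector $\psi(x)$ lists the monomials $x^\alpha$ of degree $|\alpha|\le\vartheta$. Split $\mathbb K$ into $M^r$ disjoint cubes $C_i$ of side $h=2a/M$, with lower corners $x_{(i)}$. With $m$ the depth parameter of the network, set

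$$q=h^r,\qquad H=\operatorname{diag}\{h^{|\alpha|}\},\qquad \Delta=h^p+2^{-m}.$$

## 2 DNN via ReLU

### 2.1 Basic Definitions

We write out the network of DGPY as a formula. For $u_0\in[0,1]$, let

$$u_k=\sigma(u_{k-1}/2)-\sigma(u_{k-1}-2^{1-2k}),\qquad S(u_0)=u_1+\dots+u_{m+1}.$$

Their first $m+1$ layers accumulate two such sums in parallel, and their last two layers clip the difference to $[0,1]$.

**Definition 2.1 (Product gate).** With $\operatorname{clip}(v)=\sigma(1-\sigma(1-v))$, define for $x,y\in[0,1]$

$$x\odot y=\operatorname{clip}\Big\{S\Big(\frac{x-y+1}2\Big)-S\Big(\frac{x+y}2\Big)+\frac{x+y+2^{-m}}2-\frac14\Big\}.$$

**Definition 2.2 (Hierarchical DNN).** For $x\in[0,1]^r$, pad $(x_1^{\alpha_1},\dots,x_r^{\alpha_r})$ with ones to length $2\vee2^{\lceil\log_2r\rceil}$. Apply $\odot$ to adjacent pairs repeatedly until one number $N_\alpha(x)$ remains. With $N=(N_\alpha)_{|\alpha|\le\vartheta}$ and $B=\{\beta_i\}$, put

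$$\mathscr N(x\,|\,B)=\sum_iI(x\in C_i)\,N(x-x_{(i)})^\top\beta_i .$$

### 2.2 The Design

**Lemma 2.1.** For all $x\in[0,1]^r$ and all $\alpha$, we have $0\le N_\alpha(x)-x^\alpha\le 2r\cdot2^{-m}$.

**Assumption 1.** On $\mathbb K$, $f_\star$ is $\vartheta$ times continuously differentiable, and its derivatives of order $\vartheta$ are Hölder continuous of order $s$.

The next result is Theorem 2.1 of DGPY.

**Theorem 2.1.** Let Assumption 1 hold and $h\le1$. Let $B_\star=\{\beta_{\star i}\}$, where $\beta_{\star i}$ collects the Taylor coefficients of $f_\star$ at $x_{(i)}$. Then

$$\sup_{x\in\mathbb K}|f_\star(x)-\mathscr N(x\,|\,B_\star)|\le c\Delta .$$

## 3 Estimation and an Asymptotic Theory

DGPY take $(\breve\theta,\breve B)$ to minimize

$$Q_T(\theta,B)=\frac1T\sum_{t=1}^T[y_t-\mathscr N(z_t\theta\,|\,B)]^2$$

over $\theta\in\Theta$ and all $B$. They work under Assumption 1 and the following conditions.

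**Assumption 2.**

1. The process $(z_t,\varepsilon_t)$ is strictly stationary and strongly mixing, with $\sum_k\alpha(k)^{\nu/(2+\nu)}<\infty$ for some $\nu>0$. Moreover, $E[\varepsilon_1|z_1]=0$, $E[\varepsilon_1^2|z_1]=\sigma_\varepsilon^2>0$ and $E[|\varepsilon_1|^{2+\nu}|z_1]<\infty$.
2. The map $\theta\mapsto E[f_\star(x_1)-f_\star(z_1\theta)]^2$ has a unique minimizer on $\Theta$. The density $\phi_\theta$ of $z_1\theta$ is Lipschitz on $\mathbb K$, and $\phi_\theta\ge c_0>0$ there for all $\theta\in\Theta$.

Let $g_t=I(x_t\in\mathbb K)z_t^\top\nabla f_\star(x_t)$. Let $\Sigma_{11}$ and $\Lambda$ be the covariance and long-run covariance matrices of $\varepsilon_tg_t$, which DGPY assume to be positive definite. The first $d$ coordinates of their main theorem assert that, as $h\to0$ and $Th^r\to\infty$,

$$\sqrt T\,[\breve\theta-\theta_\star+O_P(\Delta)]\to_DN(0,\Sigma_{11}^{-1}\Lambda\Sigma_{11}^{-1}).\tag{3.1}$$

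**Proposition 3.1.**

1. If $\sqrt T\Delta\to0$, no estimator with values in $\Theta$ satisfies (3.1).
2. Let $r=1$, $d=2$, $a=1$, $\theta_\star=(1,0)^\top$ and $f_\star(x)=\mu+x$. Let $(z_t,\varepsilon_t)$ be i.i.d. $N(0,\operatorname{diag}\{4,1,1\})$. All the hypotheses of DGPY hold. Yet for a sufficiently large constant $\mu$ there is $\epsilon>0$ such that $\Pr(\|\breve\theta-\theta_\star\|>\epsilon)\to1$ whenever $T\to\infty$, $h\to0$ and $m\to\infty$.

The inconsistency arises because the network vanishes outside $\mathbb K$. The criterion therefore rewards values of $\theta$ that move observations into $\mathbb K$.

For the corrected theorem, define

$$w_t=I(\max_j\|z_{jt}\|\le a),\qquad U_t=(1+\|z_t\|)^2(1+|\varepsilon_t|).$$

Note that $w_t=1$ implies $z_t\theta\in\mathbb K$ for every $\theta\in\Theta$. The following conditions are additional to those of DGPY.

**Assumption 3.**

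1. On a convex set containing $\mathbb K$ and the support of $x_1$, the gradient of $f_\star$ is bounded and Hölder continuous of order $(p\wedge2)-1$.
2. There is $c_1>0$ such that $E\,w_1[f_\star(x_1)-\gamma(z_1\theta)]^2\ge c_1\|\theta-\theta_\star\|^2$ for all $\theta\in\Theta$ and all measurable $\gamma$.
3. We have $\nu\le2$ and $\sum_k\alpha(k)^{\nu/(2+2\nu)}<\infty$. There is $k_0$ such that, for all $k\ge k_0$, $\theta,\theta'\in\Theta$ and cubes $C,C'\subseteq\mathbb K$,
$$E[U_1^{2+\nu}I(z_1\theta\in C)]\le c|C|,\qquad E[U_1U_{1+k}I(z_1\theta\in C,\ z_{1+k}\theta'\in C')]\le c|C||C'|.$$
For each $k\ge1$, $\Pr(x_1\in C,\,x_{1+k}\in C)=o(|C|)$ uniformly as $|C|\to0$.

Part 1 controls observations whose true index leaves $\mathbb K$. Part 3 is the usual type of moment and joint density condition for local regression with dependent data, and it permits unbounded regressors. Part 2 identifies $\theta_\star$ when the link is unknown, and has a simple sufficient condition.

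**Lemma 3.1.** Let Assumption 1 hold. Suppose that $(z_{11},\dots,z_{r1})$ has a density bounded away from zero on $\{w_1=1\}$, and that no first partial derivative of $f_\star$ vanishes identically on $\mathbb K$. Then Assumption 3.2 holds.

In particular, the example in Proposition 3.1 satisfies Assumption 3, so these conditions do not rescue $\breve\theta$.

We now define the estimator. Suppose that

$$h\to0,\qquad Th^{2r+2}\to\infty,\qquad 2^{-m}=o(h^\vartheta).\tag{3.2}$$

Choose $\kappa\to\infty$ with $1\le\kappa\le\log T$ and $\kappa^{4d+4}=o(Th^{2r+2})$. Let $n$ be the largest integer such that

$$\rho:=2^{-n}\ge\Delta+\kappa^{d+1}(Tq)^{-1/2}.$$

Since $\Delta=o(h)$, these choices give

$$\rho=o(h),\qquad \eta:=\Delta+\rho^2/h=O(\Delta)+o(T^{-1/2}).\tag{3.3}$$

Let $B(\theta)$ minimize $Q_T(\theta,\cdot)$, and let $\Theta_k$ be a fixed maximal $2^{-k}$-separated subset of $\Theta$. Ties in any minimization are broken by a fixed rule.

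*Step 1 (Search).* Start from any $\theta^{(0)}\in\Theta$. For $k=1,\dots,n$, let $\theta^{(k)}$ minimize

$$L_T(\theta)=\frac1T\sum_tw_t[y_t-\mathscr N(z_t\theta\,|\,B(\theta))]^2$$

over the points of $\Theta_k$ within distance $\kappa2^{-k}$ of $\theta^{(k-1)}$. Put $\tilde\theta=\theta^{(n)}$ and $\{\tilde\beta_i\}=B(\tilde\theta)$.

*Step 2 (Gauss–Newton update).* Let the $d-r$ columns of $J$ be an orthonormal basis of $\{v:v_j^\top\tilde\theta_j=0\text{ for all }j\}$. With $\tilde p_i(x)=\psi(x-x_{(i)})^\top\tilde\beta_i$, put

$$\tilde D_t=\sum_iI(z_t\tilde\theta\in C_i)\,J^\top z_t^\top\nabla\tilde p_i(z_t\tilde\theta),$$

and run the linear regression

$$(\hat u,\hat B)=\arg\min_{u,B}\sum_t[y_t-\mathscr N(z_t\tilde\theta\,|\,B)-\tilde D_t^\top u]^2 .$$

Obtain $\hat\theta$ by scaling each block of $\tilde\theta+J\hat u$ to unit length, and set $\hat f=\mathscr N(\cdot\,|\,\hat B)$.

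**Lemma 3.2.** Under Assumptions 1–3 and (3.2), there is a constant $c_*\ge1$ such that $\Pr(\|\tilde\theta-\theta_\star\|\le c_*\rho)\to1$.

Let $J_\star$ be the counterpart of $J$ at $\theta_\star$, and define

$$\xi_t=J_\star^\top(g_t-E[g_t|x_t]),\qquad V=E[\xi_1\xi_1^\top],\qquad\Omega=\sum_{k\in\mathbb Z}E[\varepsilon_1\varepsilon_{1+k}\xi_1\xi_{1+k}^\top].$$

For a point $x^\circ\in C_i$, put

$$\psi^\circ=\psi\Big(\frac{x^\circ-x_{(i)}}h\Big),\qquad G=\int_{[0,1]^r}\psi\psi^\top,\qquad s_T^2=\frac{\sigma_\varepsilon^2\,\psi^{\circ\top}G^{-1}\psi^\circ}{\phi_{\theta_\star}(x^\circ)}.$$

**Theorem 3.1.** Let Assumptions 1–3 and (3.2) hold. Then $V$ is positive definite, and for every $x^\circ\in\mathbb K$,

$$\begin{pmatrix}\sqrt T\,[\hat\theta-\theta_\star+O_P(\Delta)]\\[2pt] \sqrt{Th^r}\,s_T^{-1}[\hat f(x^\circ)-f_\star(x^\circ)+O_P(\Delta)]\end{pmatrix}\to_DN\left(0,\begin{pmatrix}J_\star V^{-1}\Omega V^{-1}J_\star^\top&0\\0&1\end{pmatrix}\right).$$

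Both bias terms can be dropped when $\sqrt T\Delta\to0$. The matrix $J_\star$ accounts for the unit norms, and the centring of $g_t$ accounts for the estimation of $f_\star$. The variance $s_T^2$ is bounded away from zero and infinity. Its counterpart in DGPY, $\sigma_\varepsilon^2\|H^{-1}\psi(x^\circ)\|^2$, diverges for $x^\circ\ne0$.

## 4 Conclusion with Discussion

Proposition 3.1 shows that the estimator and the limit law of DGPY both have to be changed. We do not claim that Assumption 3 or (3.2) is necessary. Theorem 3.1 does not cover their whole range $Th^r\to\infty$, and the condition $\sqrt T\Delta\to0$ is compatible with (3.2) only when $p>r+1$. We have not treated their bootstrap.

The proof is short because Step 1 ends, with probability tending to one, at one of a bounded number of nonrandom points. At a nonrandom point, Step 2 is an ordinary linear regression, and the discontinuity of the criterion in $\theta$ causes no difficulty.

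## Appendix A: Notation & Preliminary Lemmas

Besides the Lindeberg theorem, we use two classical inequalities (Fan and Yao, 2003, Propositions 2.5 and 2.6).

* *Davydov.* If $X$ and $Y$ depend on the process up to time $t$ and from time $t+k$ onwards, respectively, then $|\operatorname{Cov}(X,Y)|\le8\alpha(k)^{\nu/(2+\nu)}\|X\|_{L^{2+\nu}}\|Y\|_{L^{2+\nu}}$.
* *Volkonskii–Rozanov.* If complex variables $\zeta_1,\dots,\zeta_b$ with $|\zeta_j|\le1$ depend on successive time intervals at distance at least $k$, then $|E\prod_j\zeta_j-\prod_jE\zeta_j|\le16(b-1)\alpha(k)$.

In this appendix, Assumptions 1–3 and (3.2) hold, and $T$ is large. An *array* $X_t$ is a nonrandom function of $(z_t,\varepsilon_t)$ that may depend on $T$. It is *regular* if it is a sum of boundedly many terms, each bounded in absolute value by

$$c|C|^{-1/2}U_tI(z_t\theta\in C)$$

for some nonrandom $\theta\in\Theta$ and cube $C\subseteq\mathbb K$. Put $\Gamma(X)=\sum_{k\in\mathbb Z}|\operatorname{Cov}(X_1,X_{1+k})|$. The sum of $X_t$ over any $l$ distinct dates has variance at most $l\,\Gamma(X)$. Statements about vectors are meant coordinatewise.

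**Lemma A1.** Let $X$ be regular.

1. $\Gamma(X)\le c$. If $EX_1^2\to0$, then $\Gamma(X)\to0$.
2. Suppose that $EX_1=0$, that all its cubes have volume at least $q$, and that $\operatorname{Cov}(X_1,X_{1+k})\to\gamma_k$ for each $k$. Then $T^{-1/2}\sum_tX_t\to_DN(0,\sum_k\gamma_k)$.

Let $b_i(x)=I(x\in C_i)H^{-1}N(x-x_{(i)})$. By Lemma 2.1 and (3.2),

$$b_i(x)=\psi\big((x-x_{(i)})/h\big)+o(1)\quad\text{uniformly in }i\text{ and }x\in C_i.\tag{A.1}$$

Write $\langle v,v'\rangle=T^{-1}\sum_tv_tv'_t$, with norm $\|\cdot\|_T$. For a nonrandom $\theta$, let $P$ and $\Pi$ be the sample and population least squares projections on the regressors $b_{it}=b_i(z_t\theta)$, taken over all $i$. Thus

$$(Py)_t=\mathscr N(z_t\theta\,|\,B(\theta)),\qquad P\Pi=\Pi,\qquad\Pi\varepsilon=\Pi(w\varepsilon)=0 .$$

Finally, put

$$\operatorname{av}_i(v)=\frac1{Tq}\sum_tI(z_t\theta\in C_i)v_t,\qquad\hat G_i=\operatorname{av}_i(b_ib_i^\top).$$

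**Lemma A2.** The following hold for every $\theta\in\Theta$ and every array with $|v_t|\le U_t$, with constants that depend on neither.

1. $|E\operatorname{av}_i(v)|\le c$ and $\operatorname{Var}\operatorname{av}_i(v)\le c/(Tq)$. The coefficients of $\Pi v$ are bounded by $c$.
2. There is an event $\mathcal E_\theta$ with $\Pr(\mathcal E_\theta^c)\le c/(Tq^2)$ on which $\|\hat G_i^{-1}\|\le c$ and $\operatorname{av}_i(U)\le c$ for all $i$.
3. $E[\|P(v-\Pi v)\|_T^2\,I(\mathcal E_\theta)]\le c/(Tq)$.

**Lemma A3.** Let $\theta$ be a nonrandom sequence with $\|\theta-\theta_\star\|=o(h)$.

1. $\max_iq^{-1}E\|b_i(z_1\theta)-b_i(x_1)\|^2\to0$.
2. Let $|v_1|\le cU_1$, and let $v_1\to v^\star$ in $L^2$, where $|v^\star|\le cU_1I(x_1\in\mathbb K)$. Then $E[v^\star|x_1]$ is bounded, and $(\Pi v)_1\to E[v^\star|x_1]$ in $L^2$.

## Appendix B: Proofs

**Proof of Lemma 2.1:**

Put $\tau_k=4^ku_k$ and $\chi(\tau)=\tau(1-\tau)$. The recursion reads $\tau_k=2\min(\tau_{k-1},1-\tau_{k-1})\in[0,1]$. By the symmetry of $\chi$,

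$$\chi(\tau_{k-1})=\chi(\tau_k/2)=\tfrac14[\tau_k+\chi(\tau_k)].$$

Telescoping gives $\chi(u_0)-S(u_0)=4^{-m-1}\chi(\tau_{m+1})\in[0,4^{-m-2}]$. Also,

$$\chi\Big(\frac{x-y+1}2\Big)-\chi\Big(\frac{x+y}2\Big)+\frac{x+y}2-\frac14=xy .$$

Hence the argument of the clip is within $4^{-m-2}$ of $xy+2^{-m-1}$, and

$$xy\le x\odot y\le\min(1,\,xy+2^{-m}).$$

For $0\le x'\le x\le1$ and $0\le y'\le y\le1$, it follows that

$$0\le x\odot y-x'y'\le2^{-m}+(x-x')+(y-y').$$

So each of the fewer than $2r$ gates adds at most $2^{-m}$ to the error. ∎

**Proof of Theorem 2.1:**

On $C_i$, Taylor's theorem gives $|f_\star(x)-\psi(x-x_{(i)})^\top\beta_{\star i}|\le ch^p$. The $\beta_{\star i}$ are uniformly bounded. By Lemma 2.1, replacing $\psi$ by $N$ costs at most $c2^{-m}$. ∎

**Proof of Proposition 3.1:**

(1). Every $\theta\in\Theta$ satisfies $\theta_{\star1}^\top(\theta_1-\theta_{\star1})\le0$. Any limit law of $\sqrt T(\breve\theta-\theta_\star)$ is therefore carried by a closed half-space through the origin. A centred nonsingular normal law gives that half-space probability $1/2$.

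(2). The link is affine, and $z_1\theta$ is centred normal with variance in $[1,4]$. So Assumptions 1 and 2 hold, for any $p$. Also $\Lambda=\Sigma_{11}=E[I(|x_1|\le1)z_1^\top z_1]$ is positive definite.

Let $\theta'=(3/5,4/5)^\top$. Since $z_1\theta'$ has a smaller variance than $x_1$, there is $\epsilon>0$ such that

$$\pi:=\Pr(|x_1|>1+\epsilon\|z_1\|)>\Pr(|z_1\theta'|>1)=:\pi'.$$

Simultaneously for all $B$ and all $\|\theta-\theta_\star\|\le\epsilon$,

$$Q_T(\theta,B)\ge\frac1T\sum_ty_t^2I(|x_t|>1+\epsilon\|z_t\|)\ge\mu^2\pi+o_P(1).$$

Put $\zeta=x_1+\varepsilon_1-z_1\theta' I(|z_1\theta'|\le1)$. By Theorem 2.1,

$$Q_T(\theta',B_\star)\to_PE[\mu I(|z_1\theta'|>1)+\zeta]^2=\mu^2\pi'+E\zeta^2 .$$

In both displays, the cross term has mean zero by the symmetry $(z,\varepsilon)\mapsto-(z,\varepsilon)$. As $\zeta$ does not involve $\mu$, it suffices to take $\mu^2(\pi-\pi')>E\zeta^2$. ∎

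**Proof of Lemma 3.1:**

Fix $j$. By continuity, $\{w_1=1\}$ contains a ball in $\mathbb R^d$, of radius $2\tau$ say, on which $|\partial_jf_\star(z\theta_\star)|\ge c$. Given $\theta$, choose a unit vector $e\perp\theta_j$ with

$$(e^\top\theta_{\star j})^2=1-(\theta_j^\top\theta_{\star j})^2=\tfrac14\|\theta_j-\theta_{\star j}\|^2\|\theta_j+\theta_{\star j}\|^2\ge\tfrac14\theta_{\star j,1}^2\|\theta_j-\theta_{\star j}\|^2 .$$

Take $z$ in the concentric ball of radius $\tau$, and add $\tau e$ to its $j$th block. This leaves $\gamma(z\theta)$ unchanged and moves $f_\star(z\theta_\star)$ by at least $c\tau|e^\top\theta_{\star j}|$. The squared residuals at the two points therefore sum to at least $c\|\theta_j-\theta_{\star j}\|^2$. Integrate over $z$, use the lower bound on the density, and sum over $j$. ∎

**Proof of Lemma A1:**

(1). Assumption 3.3 gives $EX_1^2\le c$, which bounds the covariances at lags below $k_0$. For $k\ge k_0$, take two terms with cubes $C$ and $C'$, and put $\lambda=(|C||C'|)^{1/2}$. By Assumption 3.3 and Davydov's inequality, their covariance at lag $k$ is at most

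$$c\min\{\lambda,\ (\alpha(k)/\lambda)^{\nu/(2+\nu)}\}\le c\,\alpha(k)^{\nu/(2+2\nu)}\tag{B.1}$$

in absolute value. To check the inequality, consider whether $\lambda\le\alpha(k)^{\nu/(2+2\nu)}$ or not. The bound is summable, which proves the first claim. The second follows by dominated convergence, since each covariance is at most $EX_1^2$ in absolute value.

(2). Let $L=(Tq^2)^{1/8}\to\infty$. The array $X_tI(U_t>L)$ is regular and has second moment at most $cL^{-\nu}$. By part (1), we may replace $X_t$ by the centred version of $X_tI(U_t\le L)$. This array is bounded by $cLq^{-1/2}$, obeys (B.1), and has the same limits $\gamma_k$.

Since $\alpha$ is monotone and $\nu/(2+2\nu)\le1/3$, we have $\alpha(k)=o(k^{-3})$. So, with $l=\lceil T^{1/4}\rceil$, there are integers $l'=o(l)$ such that $l^3\alpha(l')\to0$. Divide the sample into at most $l^3$ blocks of length $l$, separated by gaps of length $l'$.

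The gaps and the final remainder contain $o(T)$ dates, and are negligible by part (1). By the Volkonskii–Rozanov inequality, making the blocks independent changes the characteristic function by at most $16l^3\alpha(l')\to0$. After division by $\sqrt T$, each block sum is at most $clL(Tq)^{-1/2}=O(1/L)$ in absolute value. Their total variance tends to $\sum_k\gamma_k$, by (B.1) and dominated convergence. The Lindeberg theorem now applies. ∎

**Proof of Lemma A2:**

The mean bound follows from Assumption 3.3. The variance bound is Lemma A1 applied to $q^{-1/2}I(z_t\theta\in C_i)v_t$. By (A.1) and $\phi_\theta\ge c_0$, the eigenvalues of $E\hat G_i$ are uniformly bounded away from zero. Hence the coefficients $(E\hat G_i)^{-1}E\operatorname{av}_i(b_iv)$ of $\Pi v$ are bounded, which completes (1).

Chebyshev's inequality and a union bound over the $O(1/q)$ cubes give (2).

For (3), put $v'=v-\Pi v$. Since the cubes are disjoint,

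$$\|Pv'\|_T^2=q\sum_i\operatorname{av}_i(b_iv')^\top\hat G_i^{-1}\operatorname{av}_i(b_iv')\quad\text{on }\mathcal E_\theta .$$

Each $\operatorname{av}_i(b_iv')$ has mean zero, and its variance is at most $c/(Tq)$ by (1). ∎

**Proof of Lemma A3:**

(1). Fix $\epsilon>0$. Consider the event that one of $z_1\theta$ and $x_1$ lies in $C_i$, and that either this point is within $\epsilon h$ of the boundary of $C_i$ or $\|z_1\|\|\theta-\theta_\star\|>\epsilon h$. By Assumption 3.3 and Markov's inequality, its probability is at most $cq(\epsilon+o(1))$.

Off this event, either both points lie outside $C_i$, or both lie inside at distance at most $\epsilon h$. By (A.1), we then have $\|b_i(z_1\theta)-b_i(x_1)\|\le c\epsilon+o(1)$. Since $b_i$ is bounded and $\epsilon$ is arbitrary, (1) follows.

(2). For every cube $C\subseteq\mathbb K$,

$$E[|v^\star|I(x_1\in C)]\le c|C|\le c\Pr(x_1\in C).$$

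Hence $\bar v(x)=E[v^\star|x_1=x]$ is bounded. It vanishes off $\mathbb K$.

Let $\gamma$ be any linear combination of the $b_i$ with uniformly bounded coefficients. At most two cubes contribute to $\gamma(z_1\theta)-\gamma(x_1)$, so (1) gives

$$\gamma(z_1\theta)-\gamma(x_1)\to0\quad\text{in }L^2.\tag{B.2}$$

By Lemma A2, $(\Pi v)_1=\gamma_1(z_1\theta)$ for such a combination $\gamma_1$. The cubewise averages of $\bar v$ converge to $\bar v$ in $L^2$. So, by (A.1), there is another such combination with $\gamma_2(x_1)\to\bar v(x_1)$ in $L^2$. For $\gamma=\gamma_1-\gamma_2$, orthogonality and (B.2) yield

$$E\gamma(z_1\theta)^2=E\,\gamma(z_1\theta)[v_1-\gamma_2(z_1\theta)]=E\,\gamma(x_1)[v^\star-\bar v(x_1)]+o(1)=o(1).$$

Together with (B.2) for $\gamma_2$, this proves (2). ∎

**Proof of Lemma 3.2:**

Fix $\theta$ and put $\delta=\|\theta-\theta_\star\|$. By Theorem 2.1 and Assumption 3.1,

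$$|f_\star(x_t)-\mathscr N(z_t\theta\,|\,B_\star)|\le c(\delta+\Delta)(1+\|z_t\|)\quad\text{when }z_t\theta\in\mathbb K.\tag{B.3}$$

Lemma A2.1 then gives $|(\Pi y)_t-\mathscr N(z_t\theta\,|\,B_\star)|\le c(\delta+\Delta)$. Hence $A_t=w_t[f_\star(x_t)-(\Pi y)_t]$ satisfies $|A_t|\le c(\delta+\Delta)w_t$. By Assumption 3.2, $EA_1^2\ge c_1\delta^2$.

With $Y=P(y-\Pi y)$, we have $w(y-Py)=w\varepsilon+A-wY$. Therefore

$$\ell(\theta):=L_T(\theta)-\|w\varepsilon\|_T^2=\|A-wY\|_T^2+2\langle\varepsilon,A\rangle-2\langle P(w\varepsilon),Y\rangle .$$

It follows that

$$\tfrac12c_1\delta^2-3Z_\theta\le\ell(\theta)\le c(\delta+\Delta)^2+3Z_\theta,\tag{B.4}$$

where

$$Z_\theta=\|Y\|_T^2+\|P(w\varepsilon)\|_T^2+|\langle\varepsilon,A\rangle|+\big|\|A\|_T^2-EA_1^2\big| .$$

By Lemmas A1 and A2, $E[Z_\theta I(\mathcal E_\theta)]\le c/(Tq)+c(\delta+\Delta)/\sqrt T$.

By volume comparison, at most $c\kappa^d$ points of $\Theta_k$ lie within $2\kappa2^{-k}$ of $\theta_\star$. By Markov's inequality and geometric summation over $k\le n$, the probability that $Z_\theta>4^{-k}$ for some such $k$ and $\theta$ is at most

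$$c\kappa^d\Big(\frac1{Tq\rho^2}+\frac\kappa{\sqrt T\rho}+\frac n{Tq^2}\Big).$$

The first two terms tend to zero by the definition of $\rho$. So does the third, because $\kappa$ and $n$ are $O(\log T)$ and $(Tq^2)^{r+1}=T(Th^{2r+2})^r\ge T$. We work on the complementary event.

A point of $\Theta_k$ nearest to $\theta_\star$ has $\delta\le2^{-k}$. By (B.4), it has $\ell\le c_24^{-k}$ for a fixed constant $c_2$. Put

$$c_*=\max\{2\sqrt r,\ \sqrt{2(c_2+3)/c_1}\},$$

and let $T$ be so large that $\kappa\ge2c_*+1$. We claim that $\|\theta^{(k)}-\theta_\star\|\le c_*2^{-k}$ for all $k\le n$.

The claim is clear for $k=0$. If it holds for $k-1$, the nearest point is a candidate at stage $k$, and all candidates lie within $2\kappa2^{-k}$ of $\theta_\star$. Then (B.4) gives $\frac12c_1\|\theta^{(k)}-\theta_\star\|^2\le(c_2+3)4^{-k}$, which is the claim for $k$. ∎

**Proof of Theorem 3.1:**

*(i) Positivity of $V$.* Take a unit vector $u$ and a bounded continuous function $\gamma$. Apply Assumption 3.2 to the function $f_\star-\tau\gamma$ and to the blockwise normalization of $\theta_\star+\tau J_\star u$. Dividing by $\tau^2$ and letting $\tau\to0$ gives, since $w_1\le1$,

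$$E[u^\top J_\star^\top g_1-\gamma(x_1)]^2\ge c_1 .$$

Such functions $\gamma$ are dense in $L^2$, so $u^\top Vu\ge c_1$.

*(ii) Reduction to a nonrandom starting point.* Let $C_{i^\circ}$ be the cube containing $x^\circ$, and put $K_T(x)=\psi^{\circ\top}G^{-1}b_{i^\circ}(x)/\phi_{\theta_\star}(x^\circ)$. We shall prove

$$\hat\theta-\theta_\star=J_\star V^{-1}\langle\xi,\varepsilon\rangle+O_P(\Delta)+o_P(T^{-1/2}),\tag{B.5}$$

$$\hat f(x^\circ)-f_\star(x^\circ)=\frac1{Tq}\sum_tK_T(x_t)\varepsilon_t+O_P(\Delta)+o_P((Tq)^{-1/2}).\tag{B.6}$$

By Lemma 3.2, with probability tending to one, $\tilde\theta$ lies in $\{\theta\in\Theta_n:\|\theta-\theta_\star\|\le c_*\rho\}$. This set is nonrandom and has bounded cardinality. The leading terms above do not involve $\tilde\theta$. It therefore suffices to prove (B.5) and (B.6) when Step 2 starts from a nonrandom sequence $\theta$ with $\|\theta-\theta_\star\|\le c_*\rho$.

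The estimator does not depend on the choice of the basis $J$, so we take $J\to J_\star$. We work on $\mathcal E_\theta$.

*(iii) The estimated gradient.* Put $D_t=I(z_t\theta\in\mathbb K)J^\top z_t^\top\nabla f_\star(z_t\theta)$ and

$$e_i=H(\tilde\beta_i-\beta_{\star i})=\hat G_i^{-1}\operatorname{av}_i\big(b_i[y-\mathscr N(z\theta\,|\,B_\star)]\big).$$

By (B.3) and Lemma A2, $E[\|e_i\|^2I(\mathcal E_\theta)]\le c\rho^2$ for all $i$. For $z_t\theta\in C_i$, Taylor's theorem for $\nabla f_\star$ gives

$$\tilde D_t-D_t=h^{-1}F_te_i+h^{p-1}F'_t .\tag{B.7}$$

Here $F_t$ and $F_t'$ are nonrandom functions of $z_t$, with norms at most $c\|z_t\|I(z_t\theta\in\mathbb K)$. By Lemma A2 and $h^p\le\rho$,

$$\|\tilde D-D\|_T^2\le cq\sum_i(\|e_i\|/h+h^{p-1})^2=O_P(\rho^2/h^2),$$

$$\langle\tilde D-D,\varepsilon\rangle=q\sum_i\big[h^{-1}\operatorname{av}_i(\varepsilon F)e_i+h^{p-1}\operatorname{av}_i(\varepsilon F')\big]=O_P(\rho^2/h).$$

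The last step uses the Cauchy–Schwarz inequality: both averages are centred, and have variance at most $c/(Tq)\le c\rho^2$.

*(iv) The partialled-out regressor.* Put $W=\tilde D-P\tilde D$ and $\xi'=D-\Pi D$. Then

$$W-\xi'=(\tilde D-D)-P(\tilde D-D)-P\xi' .$$

By Lemma A2.3, $\|P\xi'\|_T$ and $\|P\varepsilon\|_T$ are $O_P(\rho)$. Since $\langle Pv,\varepsilon\rangle=\langle Pv,P\varepsilon\rangle$, part (iii) gives

$$\|W-\xi'\|_T=O_P(\rho/h),\qquad\langle W-\xi',\varepsilon\rangle=O_P(\rho^2/h).$$

Next, $D_1\to J_\star^\top g_1$ almost surely and $E\|D_1\|^4\le c$, so the convergence also holds in $L^2$. By Lemma A3.2, $E\|\xi_1'-\xi_1\|^2\to0$. The array $\varepsilon(\xi'-\xi)$ is thus centred and regular, with second moment tending to zero. The array $\xi\xi^\top$ is regular too. By Lemma A1.1,

$$\frac1T\sum_tW_tW_t^\top\to_PV,\qquad\langle W,\varepsilon\rangle=\langle\xi,\varepsilon\rangle+O_P(\eta)+o_P(T^{-1/2}).\tag{B.8}$$

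*(v) The index.* Put $u=J^\top(\theta_\star-\theta)$. The $j$th block of $\theta_\star-\theta-Ju$ is $-\frac12\|\theta_j-\theta_{\star j}\|^2\theta_j=O(\rho^2)$. For $z_t\theta\in\mathbb K$, Theorem 2.1 and Assumption 3.1 give

$$y_t=\mathscr N(z_t\theta\,|\,B_\star)+\tilde D_t^\top u+\varepsilon_t+R_t,\qquad|R_t|\le c\eta U_t+c\rho\|\tilde D_t-D_t\|,$$

where we used $\rho^{p\wedge2}\le h^p+\rho^2\le\eta$. At the other dates all regressors vanish, and we set $R_t=0$. By (iii), $\|R\|_T=O_P(\eta)$. Partitioned regression and (B.8) yield

$$\hat u-u=\Big(\frac1T\sum_tW_tW_t^\top\Big)^{-1}\langle W,\varepsilon+R\rangle=V^{-1}\langle\xi,\varepsilon\rangle+O_P(\eta)+o_P(T^{-1/2}).$$

In particular, $\hat u-u=O_P(\eta+T^{-1/2})$ and $\hat u=O_P(\rho)$. Each block of $J\hat u$ is orthogonal to the corresponding block of $\theta$, so normalization moves $\theta+J\hat u$ by $O_P(\rho^2)$. Thus $\hat\theta-\theta_\star=J(\hat u-u)+O_P(\rho^2)$, and (B.5) follows from (3.3).

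*(vi) The link.* For $i=i^\circ$, the normal equations read

$$H(\hat\beta_i-\beta_{\star i})=\hat G_i^{-1}\operatorname{av}_i\big(b_i[\varepsilon+R-\tilde D^\top(\hat u-u)]\big).$$

On this cube, (B.7) gives $\|\tilde D_t-D_t\|\le O_P(\rho/h)U_t$, uniformly in $t$. Since $\operatorname{av}_i(U)\le c$, the last two terms in the bracket contribute $O_P(\eta+T^{-1/2})$.

By Lemmas A3.1 and A1.1, replacing $b_i(z_t\theta)$ by $b_i(x_t)$ in the first term costs $o_P((Tq)^{-1/2})$. By Lemmas A2.1 and A3.1, (A.1) and the continuity of $\phi_{\theta_\star}$, we have $\hat G_i\to_P\phi_{\theta_\star}(x^\circ)G$. Finally,

$$\hat f(x^\circ)-f_\star(x^\circ)=[\psi^\circ+o(1)]^\top H(\hat\beta_i-\beta_{\star i})+O(\Delta).$$

With (3.3), this proves (B.6).

*(vii) Joint normality.* Put $X_t=q^{-1/2}s_T^{-1}K_T(x_t)\varepsilon_t$. The arrays $X$ and $\varepsilon\xi$ are centred and regular, and $EX_1^2\to1$. For $k\ge1$, Hölder's inequality and Assumption 3.3 give

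$$|EX_1X_{1+k}|\le c\,[q^{-1}\Pr(x_1\in C_{i^\circ},\,x_{1+k}\in C_{i^\circ})]^{\nu/(2+\nu)}\to0 .$$

For every $k\in\mathbb Z$, the Cauchy–Schwarz inequality gives

$$\|E[\varepsilon_1\xi_1X_{1+k}]\|^2\le cE[\|\varepsilon_1\xi_1\|^2I(x_{1+k}\in C_{i^\circ})]\to0 .$$

Applying Lemma A1.2 to each linear combination of $\varepsilon\xi$ and $X$, we obtain

$$T^{-1/2}\sum_t(\varepsilon_t\xi_t^\top,X_t)^\top\to_DN(0,\operatorname{diag}\{\Omega,1\}).$$

The theorem follows from (B.5) and (B.6). ∎
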